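\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Sequence reconstruction for permutations with the Hamming distance: a short proof for $d=2r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Levenshtein's sequence reconstruction problem asks for the largest intersection $N(n,d,r)$ of two metric balls of radius $r$ whose centers are at distance at least $d$. For permutations of length $n\geqslant 2r$ with the Hamming distance and for $t\geqslant 2$, X.~Wang and E.~V.~Konstantinova proved that $N(n,2r,r)$ equals $\binom{2t}{t}$ if $r=2t$ and $2\binom{2t-2}{t-1}$ if $r=2t+1$. We give a short self-contained proof. It lists the cycles of a permutation in a random order, as in Lubell's proof of Sperner's theorem, treats both parities together, and estimates no binomial sums. It also covers $t=1$ and shows that exactly one cycle type is extremal. In addition, we verify their lower bound for $d=2r-1$ and $r\geqslant 4$ by a direct count.
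\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{intro}

In 2001, V.~Levenshtein~\cite{L1} asked how many distinct noisy copies of a codeword are needed to identify it. Suppose that sequences of length $n$ are compared by a metric $\rho$, that codewords are at distance at least $d$ from each other, and that every copy of a codeword $x$ lies in the ball $B_r(x)$ of radius $r$ around it. Then $N(n,d,r)+1$ distinct copies always suffice, where
\begin{equation}
N(n,d,r)=\max_{\rho(x,y)\geqslant d}|B_r(x)\cap B_r(y)|.\label{eq1}
\end{equation}
Finding this number is known as the \emph{sequence reconstruction problem}.

For permutations, the problem has been considered with reversal errors~\cite{K1}, transposition errors~\cite{LS} and Kendall $\tau$-errors~\cite{W,YSLB}. For the Hamming distance, X.~Wang and E.~V.~Konstantinova~\cite{WK} determined $N(n,2r,r)$ and bounded $N(n,2r-1,r)$ from below. Later work concerns close centers. Intersections of balls with centers at distance $2$, $3$ or $4$ were studied in~\cite{WFK}, and $N(n,2,r)$ was found for $r\leqslant 4$ in~\cite{WFK} and for $r=5,6,7$ in~\cite{A}.

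The only earlier proof of the formula for $N(n,2r,r)$ that we know of is the original one, which we describe and cite in its arXiv version. It first identifies the common elements of two balls with sets of cycles of total length $r$ \cite[Lemma~8]{WK}. It then splits long cycles until only the lengths two and three remain \cite[Lemma~9]{WK}. This leads to a sum of products of binomial coefficients for each parity of $r$, and the two sums are bounded separately. Most of the work lies in the sum for odd $r$, which is the subject of the key technical lemma \cite[Lemma~5]{WK}.

In this paper, we keep the first step, with a direct proof, and replace the splitting of cycles and both estimates by one observation: a list of the cycles has at most one initial segment of total length $r$. This way of counting is due to D.~Lubell~\cite{Lu}, who used it to prove Sperner's theorem~\cite{Sp}. The use of Sperner's theorem to count subsets with a prescribed sum goes back to P.~Erd\H{o}s~\cite{E}. Our contribution is to notice that, once a single cycle type is set aside, this count falls strictly below the required value for both parities of $r$. None of the cited results is assumed in our proofs.

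The paper has the following structure. Section~\ref{sec2} fixes notation and describes the intersection of two balls with centers at distance $2r$. Section~\ref{sec3} contains the counting argument, and Section~\ref{sec4} deduces the value of $N(n,2r,r)$ for $n\geqslant 2r\geqslant 4$. In Section~\ref{sec5}, which is not needed for this result, we recover the lower bound of~\cite{WK} for $d=2r-1$ and $r\geqslant 4$. Section~\ref{sec6} has concluding remarks.

\section{Preliminaries}
\label{sec2}

We write $\mathrm{Sym}_n$ for the group of permutations of $[n]=\{1,\ldots,n\}$ and $I_n$ for its identity. Balls and the numbers~(\ref{eq1}) are taken in $\mathrm{Sym}_n$ with the Hamming distance
$$d(\pi,\tau)=|\{i\in[n] : \pi(i)\neq\tau(i)\}|.$$
By the \emph{cycles} of $\pi$ we mean its disjoint cycles of length at least two. Their total length is the weight $w_H(\pi)=d(I_n,\pi)$. We say that $\pi$ has \emph{type} $[2^{h_2}3^{h_3}\ldots]$ if it has $h_i$ cycles of length $i$, so fixed points are not recorded.

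Let $I(n,d,r)$ be the maximum in~(\ref{eq1}) taken over centers at distance exactly $d$. Multiplication by a fixed permutation preserves distances, so one center may be taken to be $I_n$. By the triangle inequality, two balls of radius $r$ are disjoint if their centers are at distance more than $2r$. Hence, for $n\geqslant 2r$,
\begin{equation}
N(n,2r,r)=I(n,2r,r)=\max_{w_H(\pi)=2r}|B_r(I_n)\cap B_r(\pi)|.\label{eq2}
\end{equation}

Let $w_H(\pi)=2r$. A \emph{half} of $\pi$ is a set of cycles of $\pi$ of total length $r$. The remaining cycles form another half, its complement. The following description is contained in \cite[Lemma~8]{WK} and its proof.

\begin{lemma}
\label{lm1}
If $w_H(\pi)=2r$, then $B_r(I_n)\cap B_r(\pi)$ consists of the permutations obtained by multiplying the cycles of a half of $\pi$. In particular, its size is the number of halves of $\pi$.
\end{lemma}

\begin{proof}
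The product of a half differs from $I_n$ on the $r$ points of this half and from $\pi$ on the $r$ points of its complement, so it lies in both balls.

Conversely, let $\sigma$ lie in both balls. Each of the $2r$ points moved by $\pi$ contributes at least one to the sum $d(I_n,\sigma)+d(\sigma,\pi)\leqslant 2r$. Therefore both distances equal $r$ and no point of $[n]$ contributes two, that is, $\sigma(i)\in\{i,\pi(i)\}$ for all $i$. If $\sigma(i)=\pi(i)=j\neq i$, then $\sigma(j)\neq j$ by injectivity, and so $\sigma(j)=\pi(j)$. Repeating this step, we see that on each cycle of $\pi$ the permutation $\sigma$ coincides either with $\pi$ or with $I_n$. As $w_H(\sigma)=r$, it is the product of a half.
\end{proof}

\begin{example}
Let $r=5$ and $\pi=(1\,2)(3\,4)(5\,6\,7)(8\,9\,10)$. A half of $\pi$ consists of one transposition and one cycle of length three. Thus $|B_5(I_n)\cap B_5(\pi)|=4$ for every $n\geqslant 10$.
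\end{example}

\section{The key lemma}
\label{sec3}

From now on $r\geqslant 2$ and $t=\lfloor r/2\rfloor$. We single out the following type of weight $2r$, which gives the extremal examples in~\cite{WK}:
$$
\lambda_r=
\begin{cases}
[2^{2t}], & \text{if } r=2t;\\
[2^{2t-2}3^2], & \text{if } r=2t+1.
\end{cases}
$$

\begin{lemma}
\label{lm2}
If $w_H(\pi)=2r$ and $\pi$ is not of type $\lambda_r$, then $\pi$ has at most $\binom{2t-1}{t}$ halves.
\end{lemma}

\begin{proof}
Every cycle has length at least two, so a half has at most $t$ cycles. If it has exactly $t$, their lengths are $2,\ldots,2$ for $r=2t$ and $2,\ldots,2,3$ for $r=2t+1$. Thus, if a half has $a$ cycles and its complement has $b$ cycles, then $a,b\leqslant t$, and $a=b=t$ is impossible because $\pi$ is not of type $\lambda_r$. Since $\binom{a+b}{a}$ is symmetric and non-decreasing in $a$ and $b$, we get $\binom{a+b}{a}\leqslant\binom{2t-1}{t}$.

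List the cycles of $\pi$ in a uniformly random order. The cycles of a given half precede those of its complement with probability
$$\binom{a+b}{a}^{-1}\geqslant\binom{2t-1}{t}^{-1}.$$
For different halves these events are disjoint, because a list has at most one initial segment of total length $r$. Their probabilities therefore sum to at most one, so there are at most $\binom{2t-1}{t}$ halves.
\end{proof}

\section{The exact value of $N(n,d,r)$ for $d=2r$}
\label{sec4}

For $t\geqslant 2$, formula~(\ref{eq3}) below is \cite[Theorem~1]{WK}.

\begin{theorem}
\label{thm1}
Let $t\geqslant 1$ and $n\geqslant 2r$. Then
\begin{equation}
N(n,2r,r)=
\begin{cases}
\binom{2t}{t}, & \text{if } r=2t;\\[1mm]
2\binom{2t-2}{t-1}, & \text{if } r=2t+1.
\end{cases}
\label{eq3}
\end{equation}
The maximum in~(\ref{eq2}) is attained exactly by the permutations of type $\lambda_r$.
\end{theorem}

\begin{proof}
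By~(\ref{eq2}) and Lemma~\ref{lm1}, we have to maximize the number of halves of a permutation of weight $2r$. Since $n\geqslant 2r$, there is a permutation of type $\lambda_r$ in $\mathrm{Sym}_n$. If $r=2t$, its halves consist of any $t$ of its $2t$ transpositions. If $r=2t+1$, then by parity they consist of exactly one of its two cycles of length three and any $t-1$ of its $2t-2$ transpositions. This gives the values in~(\ref{eq3}). By Lemma~\ref{lm2}, every other type has fewer halves, since
\begin{equation}
\binom{2t-1}{t}=\frac12\binom{2t}{t}=\Bigl(2-\frac1t\Bigr)\binom{2t-2}{t-1}\label{eq4}
\end{equation}
is smaller than both values.
\end{proof}

\section{A lower bound on $N(n,d,r)$ for $d=2r-1$}
\label{sec5}

In this section $t\geqslant 2$, and we put $\ell=5$ if $r=2t$ and $\ell=7$ if $r=2t+1$. As usual, $\binom{p}{q}=0$ for $q>p$. The permutations counted below are those found in \cite[Section~6]{WK}. For a lower bound it is enough to list them, and no comparison of types is needed.

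\begin{lemma}
\label{lm3}
If $\pi\in\mathrm{Sym}_n$ has type $[2^{2t-3}\ell^1]$, then $w_H(\pi)=2r-1$ and
$$|B_r(I_n)\cap B_r(\pi)|\geqslant 2\binom{2t-3}{t}+\ell\binom{2t-2}{t-1}.$$
\end{lemma}

\begin{proof}
We have $w_H(\pi)=4t-6+\ell=2r-1$. Let $\gamma$ be the cycle of $\pi$ of length~$\ell$.

The product of any $t$ transpositions of $\pi$ is at distance $2t\leqslant r$ from $I_n$ and at distance $2r-1-2t\leqslant r$ from $\pi$. For the product of the remaining cycles, including $\gamma$, the two distances are interchanged. This gives $2\binom{2t-3}{t}$ common elements of the balls, each moving none or all of the points of $\gamma$.

Next, let $j\in\{t-1,t-2\}$ and $s=r-2j$, so that $2\leqslant s<\ell$. Choose a point $x$ of $\gamma$ and $j$ transpositions of $\pi$, and let $\sigma$ be the product of these transpositions and the cycle $(x\ \gamma(x)\ \ldots\ \gamma^{s-1}(x))$. Then $\sigma$ moves exactly $r$ points, all of which are moved by $\pi$, and it agrees with $\pi$ at all of them except $\gamma^{s-1}(x)$. Hence $d(I_n,\sigma)=r$ and $d(\sigma,\pi)=(2r-1)-(r-1)=r$.

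The points of $\gamma$ moved by $\sigma$ form a nonempty proper arc of $\gamma$, which determines its first point $x$. So different choices give different permutations, none of which was counted before. Their number is $\ell\binom{2t-3}{t-1}+\ell\binom{2t-3}{t-2}=\ell\binom{2t-2}{t-1}$.
\end{proof}

Together with Theorem~\ref{thm1}, this gives \cite[Theorem~2]{WK}.

\begin{theorem}
\label{thm2}
Let $t\geqslant 2$ and $n\geqslant 2r-1$, with $\ell=5$ if $r=2t$ and $\ell=7$ if $r=2t+1$. Then
\begin{equation}
N(n,2r-1,r)=I(n,2r-1,r)\geqslant 2\binom{2t-3}{t}+\ell\binom{2t-2}{t-1}.\label{eq5}
\end{equation}
If $n\geqslant 2r$, then also $N(n,2r-1,r)>N(n,2r,r)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lm3} gives the bound on $I(n,2r-1,r)$. Centers at distance more than $2r-1$ exist only for $n\geqslant 2r$. In that case~(\ref{eq3}) and~(\ref{eq4}) give
$$N(n,2r,r)<4\binom{2t-2}{t-1}<I(n,2r-1,r),$$
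which proves the equality in~(\ref{eq5}) and the last statement.
\end{proof}

\section{Further discussions}
\label{sec6}

The inequality on which the original proof rests \cite[Lemma~5]{WK} states that, for $1\leqslant k\leqslant (2t+1)/3$,
$$\sum_{j=0}^{k-1}\binom{2t+1-3k}{t-1-3j}\binom{2k}{2j+1}\leqslant 2\binom{2t-2}{t-1},$$
where terms with a negative lower index vanish. It is now a consequence of Theorem~\ref{thm1}, since its left side counts the halves of a permutation of type $[2^{2t+1-3k}3^{2k}]$. For $k\geqslant 2$, Lemma~\ref{lm2} improves the right side to $\binom{2t-1}{t}$.

Wang and Konstantinova ask whether the bound~(\ref{eq5}) is exact for all $t\geqslant 5$. We do not settle this question. As the proof of Lemma~\ref{lm3} shows, for $d=2r-1$ a common element of the two balls may use only a part of a cycle, so counting sets of whole cycles is no longer enough.

\end{document}
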